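\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\B{\mathbb{B}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title[Geodesic Gaussian Kernels on Arbitrary Datasets]{A Sharp Dimension-Free Bandwidth for Geodesic Gaussian Kernels on Arbitrary Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask for which $\lambda$ the geodesic Gaussian kernel $\exp(-\lambda d_g^2)$ has a positive semidefinite Gram matrix on \emph{every} set of $n$ points. On hyperbolic spaces, on positive definite matrices with the affine-invariant metric, and on all simply connected symmetric spaces of nonpositive curvature, we show that $\lambda\ge C\kappa n$ is sufficient and, for $n\geq 5$, that $\lambda\ge c\kappa n$ is necessary. Here $\kappa$ is the largest absolute sectional curvature and $c,C$ are universal. Neither the dimension nor the separation or spread of the data enters. The necessary condition holds on every smooth manifold. On compact subsets of analytic manifolds, an inverse bandwidth of order $n$ suffices in the absence of cut points, whereas a cut locus allows four points to defeat any bandwidth. Positivity is proved by factoring the kernel through landmarks with a positive normalizer.
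\end{abstract}

\maketitle

\section{Introduction}

Covariance matrices, hierarchies and shapes are usually compared through a Riemannian distance $d_g$. The most direct way to apply a support vector machine or a Gaussian process to such data is to use the \emph{geodesic Gaussian kernel}
\[
K_\lambda(x,y)=\exp\big(-\lambda\, d_g(x,y)^2\big)\,,
\]
where $\lambda>0$ is the inverse bandwidth. These methods need positive semidefinite Gram matrices, and on a curved space this requirement can fail.

For a concrete example, take the space $\mathcal P_N$ of real positive definite $N\times N$ matrices with the affine-invariant distance $d_g(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$. Suppose we run Bayesian optimization on it, as in \cite{jaquier}, with a budget of $n$ queries. The queries are chosen adaptively, follow no fixed sampling law, and accumulate near the optimum. We would like to fix $\lambda$ in advance so that the Gram matrix is valid wherever they fall. Is there such a $\lambda$, and how must it depend on $n$ and $N$?

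Most known results are negative. If $K_\lambda$ is positive definite on a complete manifold for all $\lambda$, the manifold is Euclidean \cite{feragen15,jayasumana}. No $\lambda$ works on the circle \cite{dacosta1}, on closed manifolds that are not simply connected \cite{sli}, on compact symmetric spaces, or on hyperbolic $3$-space \cite{dacosta2}. See \cite{zli} for recent results on Mat\'ern kernels on $\mathcal P_N$. Since an algorithm sees only finitely many points, Feragen and Hauberg \cite{feragen16} posed the open problem of relating the positivity of a finite Gram matrix to the bandwidth, the geometry and the spread of the sample. Li \cite[Section 3]{sli} remarked that more points seem to be needed to expose the failure as $\lambda$ grows, and asked for a quantitative description. The usual positive guarantee is diagonal dominance \cite{clark}, which asks for $\lambda>\delta^{-2}\log(n-1)$ when the points are $\delta$-separated. It degenerates as two points approach each other, and so it does not cover incoming data, a concern raised in \cite{dacosta1}. To our knowledge, no guarantee in terms of $n$ alone was available, even on the hyperbolic plane.

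One may hope to argue that $K_\lambda$ is close to a positive definite kernel when $\lambda$ is large. There are two obstacles. First, the smallest eigenvalue of a Gram matrix can be arbitrarily small, because points may cluster at many scales. No entrywise approximation, however accurate, is then enough. Second, the usual asymptotic expansions have constants that depend on the dimension. Even after restricting to the span of the data, the dimension can be comparable to $\lambda$, and the terms that such expansions treat as corrections are no longer small.

Our contribution has two parts. First, we prove that every Gram matrix of $n$ distinct points of $\mathcal P_N$ is positive definite once $\lambda\ge Cn$, with $C$ independent of $N$. The same holds on compact subsets of analytic manifolds without cut points, with $C$ depending on the subset. We write $K_\lambda$ as a two-step affinity through landmarks plus a remainder, and we choose the landmark normalizer so that the remainder is exponentially small on a complex neighborhood of the data. The main work is to show that this normalizer is positive in dimension proportional to $\lambda$. Second, we prove that positivity on all sets of $n\geq 5$ points forces every sectional curvature to be $O(\lambda/n)$ in absolute value, on any smooth manifold. Together the two parts determine the threshold up to universal constants on nonpositively curved symmetric spaces. The closest precedent we know for a threshold linear in $n$ is the theorem of FitzGerald and Horn \cite{fh}, by which entrywise powers of exponent at least $n-2$ preserve positivity of $n\times n$ matrices with nonnegative entries. That theorem starts from a matrix that is already positive, which we do not have.

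The paper is arranged as follows. Section~\ref{sec:fact} introduces the landmark factorization. Section~\ref{sec:thm} states the two main results, Theorems~\ref{thm:suff} and~\ref{thm:nec}, and their consequences. Section~\ref{sec:ex} works out the hyperbolic plane. Appendix~\ref{sec:geo} collects the geometry we need, and Appendix~\ref{sec:proof} contains the proofs.

\section{Landmark Factorization of a Perturbed Gaussian Kernel}\label{sec:fact}

On $\C^k$, we write $x\cdot y=\sum_l x_ly_l$ for the bilinear product, $|x|$ for the Hermitian norm, and $\B(y,t)$ for the open complex ball. For $Y\subset\R^k$, set $Y_t=\bigcup_{y\in Y}\B(y,t)$. The density of $N(0,I/\beta)$ on $\R^k$ is $\gamma_\beta(w)=(\beta/2\pi)^{k/2}e^{-\beta w\cdot w/2}$, which we also regard as an entire function.

\subsection{Review of the Euclidean kernel}

Let $G_\lambda(x,y)=e^{-\lambda(x-y)\cdot(x-y)}$ on $\C^D\times\C^D$. A \emph{landmark} is a point $z=(p,q)\in\R^{2D}$. Its affinity to $x\in\R^D$ is a Gaussian weight times a phase:
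\[
\phi_z(x)=(2\lambda/\pi)^{D/2}\,e^{-\lambda|x-p|^2-\lambda|q|^2}\,e^{-2\mathrm i\lambda\, q\cdot x}\,.
\]
Put $\gamma=\gamma_{4\lambda}$ on $\C^{2D}$ and
\[
\zeta(x,y)=\Big(\frac{x+y}2,\frac{x-y}{2\mathrm i}\Big),\qquad\text{so that}\qquad |\zeta(x,y)|^2=\frac{|x|^2+|y|^2}2\,.
\]
Expanding the squares gives, for real $x$ and $y$,
\begin{equation}\label{eq:twostep}
\phi_z(x)\overline{\phi_z(y)}=G_\lambda(x,y)\,\gamma\big(\zeta(x,y)-z\big)\,.
\end{equation}
Integrating over all landmarks recovers $G_\lambda$. If the landmarks are weighted by a function $a$, the result is $G_\lambda$ times the convolution $a*\gamma$ evaluated at $\zeta(x,y)$.

\subsection{Proposed factorization}

We factor kernels of the form $K=G_\lambda e^{-\lambda E}$ near a point cloud $Y=\{y_j\}_{j=1}^n\subset\R^D$. Fix constants $A\ge1$ and $0<\tau\le1$.

\begin{assumption}\label{asp:E}
The points $y_j$ are distinct, $\operatorname{diam}Y\le A$, and $1\le D\le n$. The function $E$ is holomorphic on $Y_\tau\times Y_\tau$, symmetric, and real at real points. With $E_{ij}=E(y_i,y_j)$, the following hold.
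\begin{enumerate}
\item $E_{ij}\ge0$, and $|E-E_{ij}|\le A(1+E_{ij})$ on $\B(y_i,\tau)\times\B(y_j,\tau)$.
\item The Taylor series of $E$ at each $(y_j,y_j)$ has no terms of degree less than $3$.
\end{enumerate}
\end{assumption}

Set
\[
\epsilon=10^{-6},\qquad r=\frac{\epsilon\tau^3}{216A},\qquad \Lambda=\lambda r^2,\qquad \hat y_j=(y_j,0)\in\R^{2D}\,.
\]
Let $\tilde E(\zeta_1,\zeta_2)=E(\zeta_1+\mathrm i\zeta_2,\zeta_1-\mathrm i\zeta_2)$, so that $\tilde E(\zeta(x,y))=E(x,y)$. Define the \emph{landmark set} and the \emph{landmark normalizer} by
\[
\Z=\{z\in\R^{2D}:\min_j|z-\hat y_j|<2r\},\qquad
a(z)=\int_{\eta\in\R^{2D},\,|\eta|\le r}e^{-\lambda\tilde E(z+\mathrm i\eta)}\gamma(\eta)\,d\eta\,.
\]
The average in the imaginary direction is designed to undo the convolution with $\gamma$.

\begin{proposition}\label{prop:fact}
Suppose Assumption \ref{asp:E} holds and $\Lambda\ge500D$. Then $a$ is real and $\frac14e^{-2\epsilon\Lambda}\le a\le e^{\epsilon\Lambda}$ on $\Z$. Moreover, there is $\theta\in(0,\tau)$, depending only on $A$ and $\tau$, such that for real $x,y\in Y_\theta$,
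\[
K(x,y)=\int_{\Z}\phi_z(x)\,a(z)\,\overline{\phi_z(y)}\,dz+\mathcal R(x,y)\,,
\]
where $\mathcal R$ is holomorphic on $Y_\theta\times Y_\theta$ and satisfies $|\mathcal R|\le2e^{-10\epsilon\Lambda}$ there.
\end{proposition}

Note that the integrand defining $a$ can have a phase of order $\lambda$, so the positivity of $a$ cannot be read off from the integrand.

\subsection{Relation to earlier constructions}

Kernels built from two Gaussian steps through landmarks are studied in \cite{shen}. In \cite{tsui}, each step also carries a rotation, and a landmark-dependent normalizer is placed between the steps to remove the effect of the sampling density. Proposition \ref{prop:fact} uses a factorization of this form, with phases as the rotations and with a normalizer that reproduces a prescribed kernel. In operator language, $a$ is a truncated anti-Wick symbol in the sense of Berezin \cite{berezin}.

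\section{Positive Definiteness under the Manifold Setup}\label{sec:thm}

In this section we state when $K_\lambda$ is valid on all datasets of a given size. All proofs are postponed to Appendix \ref{sec:proof}.

\subsection{Mathematical model}

Let $(\M,g)$ be a smooth, complete, connected Riemannian manifold of dimension $d$. We impose no sampling scheme.

\begin{definition}
The kernel $K_\lambda$ is \emph{$n$-positive} on $S\subset\M$ if the matrix $(K_\lambda(x_i,x_j))_{i,j=1}^n$ is positive semidefinite for all $x_1,\ldots,x_n\in S$.
\end{definition}

The following assumption on $S$, with constants $A_0\ge1$ and $0<\tau_0\le1$, links the manifold to Section \ref{sec:fact}.

\begin{assumption}\label{asp:M}
There is a Riemannian isometric immersion $\iota$ of $\M$ into a real Hilbert space. For each $o\in S$ there is a chart $\sigma_o:\{u\in\R^d:|u|<\tau_0\}\to\M$, with $\sigma_o(0)=o$ and $d\sigma_o(0)$ an isometry. For all $o,o'\in S$, the following hold.
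\begin{enumerate}
\item $\iota\circ\sigma_o$ extends holomorphically to $\B(0,\tau_0)$, with norm at most $A_0$.
\item If $x\in\M$, $0<t\le\tau_0$ and $|\iota(x)-\iota(o)|<t/A_0$, then $x=\sigma_o(u)$ with $|u|<t$.
\item $d_g(\sigma_o(u),\sigma_{o'}(v))^2$ extends holomorphically to $\B(0,\tau_0)\times\B(0,\tau_0)$, with modulus at most $A_0(1+d_g(o,o')^2)$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:red}
Suppose Assumption \ref{asp:M} holds, and let $x_1,\ldots,x_n\in S$ be distinct. There are $Y$ and $E$ satisfying Assumption \ref{asp:E}, with $A$ and $\tau$ depending only on $A_0$ and $\tau_0$, such that $d_g(x_i,x_j)^2=|y_i-y_j|^2+E_{ij}$.
\end{lemma}

\subsection{Absorbing the remainder}

For a kernel $F$ and $c\in\R^n$, write $F[c]=\sum_{i,j}c_ic_jF(y_i,y_j)$. When points cluster, $G_\lambda[c]$ can be far smaller than $|c|^2$. The next lemma says that the same cancellation then occurs for every bounded holomorphic kernel, up to a factor that does not depend on the configuration. It is in the spirit of Tur\'an's inequalities for exponential sums \cite{turan}.

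\begin{lemma}\label{lem:turan}
Let $Y\subset\R^D$ consist of $n$ points, with $D\le n$ and $\operatorname{diam}Y\le A$, and let $0<\theta\le1$. There is $C_1=C_1(A,\theta)$ such that for every holomorphic $F$ on $Y_\theta\times Y_\theta$ with $|F|\le1$, every $\lambda\ge n$ and every $c\in\R^n$,
\[
|F[c]|\le e^{C_1n}(\lambda/n)^{n/2}\,G_\lambda[c]\,.
\]
\end{lemma}

The remainder in Proposition \ref{prop:fact} is exponentially small in $\lambda$, so it is absorbed once $\lambda/n$ is large.

\begin{proposition}\label{prop:pd}
Under Assumption \ref{asp:E}, there is $C=C(A,\tau)$ such that the matrix $\big(e^{-\lambda(|y_i-y_j|^2+E_{ij})}\big)_{i,j=1}^n$ is positive definite for all $\lambda\ge Cn$.
\end{proposition}

\subsection{The bandwidth threshold}

\subsubsection{Sufficient condition}

\begin{theorem}\label{thm:suff}
\begin{enumerate}
\item There is a universal constant $C$ such that, for all $N$ and $n$, the Gram matrix of $K_\lambda$ on any $n$ distinct points of $\mathcal P_N$ is positive definite whenever $\lambda\ge Cn$.
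\item Let $(\M,g)$ be real analytic. Let $S\subset\M$ be compact, with no point of $S$ in the cut locus of another. Then the same conclusion holds for points of $S$, with $C=C(\M,S)$.
\end{enumerate}
\end{theorem}

\subsubsection{Necessary condition}

\begin{theorem}\label{thm:nec}
Let $n\ge5$ and $o\in\M$. If $K_\lambda$ is $n$-positive on some neighborhood of $o$, then every sectional curvature at $o$ has absolute value at most $10^7\lambda/n$.
\end{theorem}

On symmetric spaces the two theorems match.

\begin{corollary}\label{cor:sym}
There are universal constants $c,C>0$ with the following property. Let $\M$ be a simply connected symmetric space of nonpositive curvature, let $\kappa$ be its largest absolute sectional curvature, and let $n\ge5$. If $\lambda\ge C\kappa n$, then $K_\lambda$ is $n$-positive on $\M$. If $\lambda<c\kappa n$, then $K_\lambda$ is $n$-positive on no nonempty open subset of $\M$.
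\end{corollary}

Thus the spread of the data does not affect the order of the threshold. Above it the data may be arbitrarily far apart, and below it bad datasets occur in every ball. Having a negative eigenvalue is an open condition. Hence, for $n$ independent points from any law of full support, the probability of a positive semidefinite Gram matrix equals one when $\lambda\ge C\kappa n$ and is less than one when $\lambda<c\kappa n$. This answers the distribution-free form of the question in \cite{feragen16} on these spaces.

\subsubsection{The role of analyticity and of the cut locus}

Neither hypothesis in Theorem \ref{thm:suff}(2) can be dropped.

\begin{corollary}\label{cor:an}
Let $O\subset\M$ be open. Suppose there is a constant $C$ such that, for infinitely many $n$, some $K_{\lambda_n}$ with $0<\lambda_n\le Cn$ is $n$-positive on $O$. Then $g$ is real analytic in normal coordinates near every point of $O$.
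\end{corollary}

\begin{proposition}\label{prop:cut}
If some point of $\M$ has a nonempty cut locus, then $K_\lambda$ is not $4$-positive on $\M$ for any $\lambda>0$.
\end{proposition}

These results also count the points needed to expose the failure, the quantity discussed in \cite{sli}. Let $n_*(\lambda)$ be the least size of a dataset whose Gram matrix has a negative eigenvalue. On every closed manifold, $n_*(\lambda)\le4$ for all $\lambda$. In the setting of Corollary \ref{cor:sym} with $\kappa>0$,
\[
\frac{\lambda}{C\kappa}\le n_*(\lambda)\le 10^7\,\frac\lambda\kappa+5\,.
\]

\begin{remark}
We have not optimized the constants, and those produced by the proofs are too large to serve as a numerical rule. We also do not study guarantees that allow a positive failure probability under a fixed sampling law, for which a smaller $\lambda$ may suffice.
\end{remark}

\section{An Explicit Example}\label{sec:ex}

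On the hyperbolic plane of curvature $-1$, the failure of positive definiteness was observed numerically in \cite{dacosta2} for a range of $\lambda$. We give explicit bad datasets for every $\lambda$. Let $j\ge2$ be even. Take $j+1$ equally spaced points on a geodesic starting at $o$, and two more with the same spacing on the perpendicular geodesic through $o$.

Multiply the metric by $2\lambda$. The function $B$ of Appendix \ref{sec:geo} then satisfies $tB(t)=1-x\coth x$ with $x=t/\sqrt{2\lambda}$. The coefficient of $x^j$ in $x\coth x$ has modulus $2\pi^{-j}\sum_{k\ge1}k^{-j}$. If these $j+3$ points had a positive semidefinite Gram matrix for arbitrarily small spacings, the proof of \eqref{eq:Bj} below would give
\[
2(2\pi^2\lambda)^{-j/2}\le\sqrt{2/j!}\,,\qquad\text{and hence}\qquad j\le 2e\pi^2\lambda<54\lambda\,.
\]
Taking the least even $j>54\lambda$ shows that $n_*(\lambda)\le54\lambda+5$. By Corollary \ref{cor:sym}, no configuration in a hyperbolic space of any dimension improves on this by more than a universal factor.

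\appendix

\section{Necessary Background on Jacobi Fields}\label{sec:geo}

Fix $o\in\M$ and a unit vector $e\in T_o\M$. For small $u,v\in T_o\M$, set
\[
\psi(u,v)=\tfrac12\big(|u|^2+|v|^2-d_g(\exp_ou,\exp_ov)^2\big)\,.
\]
Identify the normal spaces along $t\mapsto\exp_o(te)$ with $e^\perp$ by parallel transport. Normal Jacobi fields solve $X''+R(t)X=0$. Here $R(t)$ is symmetric, and for a unit vector $a\in e^\perp$ the number $a^\top R(0)a$ is the sectional curvature of the plane spanned by $e$ and $a$. The Wronskian $X_1^\top X_2'-X_1'^\top X_2$ of two solutions is constant.

Let $J$ and $J_0$ be the matrix solutions with $J(0)=J_0'(0)=0$ and $J'(0)=J_0(0)=I$. Define
\[
T(t)=J(t)^{-1}J_0(t),\qquad B(t)=t^{-1}I-T(t),\qquad U(s,t)=I+st\,\frac{B(s)-B(t)}{s-t}\,.
\]
Both $B$ and $U$ extend smoothly to all small arguments, and $B(t)=\frac t3R(0)+O(t^2)$.

\begin{lemma}\label{lem:jac}
For small real $s,t$ and $a,b\in e^\perp$, the following hold.
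\begin{enumerate}
\item $\psi(se,te)=st$, and the first derivatives of $\psi$ in directions of $e^\perp$ vanish at $(se,te)$.
\item $B(t)$ is symmetric, and $\partial_\alpha^2\psi(\alpha a,te)|_{\alpha=0}=t\,a^\top B(t)a$.
\item $\partial_\alpha\partial_\beta\psi(se+\alpha a,te+\beta b)|_{\alpha=\beta=0}=a^\top U(s,t)^{-1}b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $-\frac12d_g(x,y)^2$ in $x$ is $\log_xy$, and $d(\exp_o)_{se}\,a=J(s)a/s$ is normal to the geodesic. This gives (1).

Suppose the points $x,y$ at parameters $s\ne t$ move with velocities $X(s),X(t)$, where $X$ is a Jacobi field. Then the covariant derivative of $\log_xy$ is $(t-s)X'(s)$. For $s=0$ and $X=J_0a-JT(t)a$, which vanishes at $t$, this shows that the Hessian of $\frac12d_g(\cdot,y)^2$ at $o$ acts on $e^\perp$ as $tT(t)$. This gives (2).

For (3), by continuity we may take $s,t$ distinct and nonzero. Then $T(s)-T(t)=\frac{t-s}{st}U(s,t)$ is invertible. Put $w=(T(s)-T(t))^{-1}b/t$ and $X=JT(s)w-J_0w$. We have $X(s)=0$ and $X(t)=J(t)b/t$. Evaluating the Wronskian $J^\top X'-J'^\top X$ at $0$ and at $s$ gives $J(s)^\top X'(s)=w$. The mixed derivative is therefore
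\[
\big\langle J(s)a/s,\,(t-s)X'(s)\big\rangle=\frac{t-s}s\,a^\top w=a^\top U(s,t)^{-1}b\,.\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{sec:proof}

\subsection{A zero-free Laplace integral}

Since $\int e^{\beta|w|^2/4}\gamma_\beta=2^{k/2}$ on $\R^k$, we have
\begin{equation}\label{eq:tail}
\int_{|w|\ge t}\gamma_\beta\le2^{k/2}e^{-\beta t^2/4}\,.
\end{equation}
The next lemma is the source of the dimension-free constants. Its proof solves a truncated Stein (or Schwinger--Dyson) equation for a complex weight.

\begin{lemma}\label{lem:zero}
Let $V$ be holomorphic on $\B(0,2)\subset\C^k$ with $|V|\le\delta\le10^{-3}$, and let $\beta\ge10^3k$. Then
\[
Z:=\int_{w\in\R^k,\,|w|\le1}e^{-\beta V(w)}\gamma_\beta(w)\,dw\qquad\text{satisfies}\qquad |Z|\ge\tfrac14e^{-2\delta\beta}\,.
\]
\end{lemma}

\begin{proof}
For a power series $f$ with homogeneous parts $f_j$, let $\|f\|=\sum_j\sup_{\B(0,1)}|f_j|$. This norm is submultiplicative. Cauchy's estimate gives $\|V_j\|\le\delta2^{-j}$, so $\|V\|\le2\delta$ and $\sum_jj\|V_j\|\le2\delta$.

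Let $P$ be homogeneous of degree $j\ge1$, and let $w\in\B(0,1)$. Cauchy's estimate on discs of radius $1/j$ gives $|\nabla P(w)|\le ej\|P\|$, and $|\partial_v^2P(w)|\le2ej^2\|P\|$ for unit $v$. If $v$ is real and orthogonal to $\re w$ and $\im w$, then $|w+tv|^2=|w|^2+|t|^2$. In that case a disc of radius $j^{-1/2}$ gives the better bound $|\partial_v^2P(w)|\le2\sqrt e\,j\|P\|$. There is a real orthonormal basis in which all but at most two vectors are of this kind. Hence
\begin{equation}\label{eq:lap}
\|\Delta P\|\le11\,j(j+k)\|P\|\,.
\end{equation}

Set $\mathcal Nh=w\cdot\nabla h$, $\mathcal Th=\nabla V\cdot\nabla h-\beta^{-1}\Delta h$, and $m=\lfloor\beta/100\rfloor$. Let $\Pi$ be the projection onto degrees $1,\ldots,m$. For $h$ in the range of $\Pi$ we have $\|\mathcal Nh\|=\sum_jj\|h_j\|$. The gradient bound and \eqref{eq:lap} then give
\[
\|\mathcal Th\|\le\Big(2e^2\delta+\frac{11(m+k)}\beta\Big)\|\mathcal Nh\|\le\tfrac12\|\mathcal Nh\|\,.
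\]
Take $f=e^{\beta V}$, so that $\|f\|\le e^{2\delta\beta}$. By a Neumann series, there is $h$ in the range of $\Pi$ with $\mathcal Nh+\Pi\mathcal Th=\Pi f$ and $\|\mathcal Nh\|\le2\|f\|$. Therefore
\[
f=(\mathcal N+\mathcal T)h+c+\varrho,\qquad c+\varrho=(I-\Pi)(f-\mathcal Th)\,,
\]
where $c$ is a constant, $\varrho$ contains only degrees above $m$, and $|c|+\|\varrho\|\le2\|f\|$.

Multiply by $e^{-\beta V}\gamma_\beta$ and integrate over the real unit ball. We have
\[
e^{-\beta V}\gamma_\beta\,(\mathcal N+\mathcal T)h=-\beta^{-1}\operatorname{div}\big(e^{-\beta V}\gamma_\beta\nabla h\big)\,,
\]
and the normal derivative of $h$ on the unit sphere is $\mathcal Nh$. Thus
\[
\Big|\int_{|w|\le1}\gamma_\beta-cZ\Big|\le2e^{3\delta\beta}\Big(\int_{|w|\le1}|w|^{m+1}\gamma_\beta+\frac1\beta\int_{|w|=1}\gamma_\beta\,dS\Big)\,.
\]
Splitting at $|w|=1/2$ and using \eqref{eq:tail}, the first term in parentheses is at most $2^{-\beta/100}+2^{k/2}e^{-\beta/16}$. The divergence theorem for $w\gamma_\beta$ bounds the second by $\int_{|w|\ge1}|w|^2\gamma_\beta\le2^{k/2}e^{-\beta/4}$. The right side is therefore at most $6e^{3\delta\beta}2^{-\beta/100}\le1/4$. Since $\int_{|w|\le1}\gamma_\beta\ge3/4$, we get $|cZ|\ge1/2$. The claim follows from $|c|\le2e^{2\delta\beta}$.
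\end{proof}

\subsection{Proof of Proposition \ref{prop:fact}}

For $t\le\tau/A$, Assumption \ref{asp:E} and the Schwarz lemma give
\begin{equation}\label{eq:schwarz}
|E|\le A(t/\tau)^3\ \text{ on }\B(y_j,t)\times\B(y_j,t),\qquad \re E\ge-At/\tau\ \text{ on }Y_t\times Y_t\,.
\end{equation}
Taking $t=6r$ shows that $\tilde E$ is holomorphic on each $\B(\hat y_j,4r)$, with $|\tilde E|\le\epsilon r^2$. So $b:=e^{-\lambda\tilde E}$ satisfies $|b|\le e^{\epsilon\Lambda}$ there. Since $E$ is symmetric and real at real points, $\tilde E(\bar\zeta)=\overline{\tilde E(\zeta)}$.

\emph{Positivity of the normalizer.} Fix $z\in\Z$. For $t\in[0,1]$, let $a_t(z)$ be the integral defining $a(z)$ with $\tilde E$ replaced by $t\tilde E$. The substitution $\eta\mapsto-\eta$ shows that $a_t(z)$ is real. Apply Lemma \ref{lem:zero} with
\[
k=2D,\qquad\beta=4\Lambda,\qquad V(w)=\frac{t\,\tilde E(z+\mathrm irw)}{4r^2},\qquad\delta=\frac\epsilon4\,.
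\]
It gives $|a_t(z)|\ge\frac14e^{-2\epsilon\Lambda}$. Since $a_t(z)$ is continuous in $t$ and $a_0(z)>0$, we conclude that $a(z)\ge\frac14e^{-2\epsilon\Lambda}$. The upper bound follows from the bound on $b$.

\emph{Deconvolution.} The function $H(\zeta)=\int_\Z a(z)\gamma(\zeta-z)\,dz$ is entire, and
\begin{equation}\label{eq:H}
|H(\zeta)|\le e^{\epsilon\Lambda+2\lambda|\im\zeta|^2}\,.
\end{equation}
For real $\zeta\in\B(\hat y_j,r)$, we have
\[
H(\zeta)=\iint_{\zeta+\xi\in\Z,\ |\eta|\le r}b(\zeta+\xi+\mathrm i\eta)\,\gamma(\xi)\gamma(\eta)\,d\xi\,d\eta\,.
\]
The domain contains the ball $|\xi+\mathrm i\eta|\le r$. On this ball the measure is invariant under multiplication of $\xi+\mathrm i\eta$ by unit complex numbers, so the average of $b$ over it is $b(\zeta)$. By \eqref{eq:tail}, the mass outside the ball is at most $4^De^{-\Lambda}$. Hence $|H-b|\le2e^{\epsilon\Lambda}4^De^{-\Lambda}\le e^{-\Lambda/2}$ at real points of $\B(\hat y_j,r)$. At all points of that ball, \eqref{eq:H} gives $|H-b|\le e^{3\Lambda}$.

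Now let $\zeta\in\B(\hat y_j,r/50)$. Write $\zeta=\re\zeta+\mathrm is\frac r2v$, with $v$ a real unit vector and $0\le s<1/25$. Apply the two-constants theorem to $t\mapsto(H-b)(\re\zeta+t\frac r2v)$ on the upper half of the unit disc. The harmonic measure of the arc at $\mathrm is$ is $\frac4\pi\arctan s<0.06$. Since $-\frac12\cdot0.94+3\cdot0.06<-\frac14$, we obtain
\begin{equation}\label{eq:Hb}
|H-b|\le e^{-\Lambda/4}\qquad\text{on }\B(\hat y_j,r/50)\,.
\end{equation}

\emph{The remainder.} Choose $\theta\le r/400$ with $6\theta^2+A\theta/\tau\le\epsilon r^2$. By \eqref{eq:twostep}, the factorization holds with the holomorphic function
\[
\mathcal R(x,y)=G_\lambda(x,y)\big(e^{-\lambda E(x,y)}-H(\zeta(x,y))\big)\,.
\]
Let $x\in\B(y_i,\theta)$, $y\in\B(y_j,\theta)$ and $\ell=|\re(x-y)|$. Then $|G_\lambda(x,y)|\le e^{-\lambda\ell^2+4\lambda\theta^2}$.

If $|y_i-y_j|\le r/100$, then $\zeta(x,y)\in\B(\hat y_j,r/50)$, and \eqref{eq:Hb} gives $|\mathcal R|\le e^{\epsilon\Lambda-\Lambda/4}$.

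Otherwise $\ell\ge r/200$, so $\lambda\ell^2/2\ge12\epsilon\Lambda$. We bound the two terms separately. By \eqref{eq:schwarz}, $|G_\lambda e^{-\lambda E}|\le e^{-\lambda\ell^2+\epsilon\Lambda}$. Since $|\im\zeta(x,y)|^2\le\theta^2+\ell^2/4$, \eqref{eq:H} gives $|G_\lambda H|\le e^{-\lambda\ell^2/2+2\epsilon\Lambda}$. In both cases $|\mathcal R|\le2e^{-10\epsilon\Lambda}$. \qed

\subsection{Proof of Lemma \ref{lem:turan}}

Translate so that $y_1=0$. Below, $C$ denotes constants that depend only on $A$ and $\theta$. Let $f$ be holomorphic on $Y_\theta$ with $|f|\le1$, and put $\tilde f(x)=f(x)e^{n\,x\cdot x}$. Then $|\tilde f|\le e^{Cn}$ on $Y_\theta$.

We first extend $\tilde f$ from $Y$ to $\R^D$. Let $\omega$ be the probability density proportional to $(1-|x|^2)_+^{2n}$, which is of class $C^n$. For a real unit vector $v$ and $|x|\le1$, Cauchy's estimate gives $|\partial_v^k(1-x\cdot x)^{2n}|\le k!\,25^n$. The normalizing integral is at least $(3/4)^{2n}2^{-D}$ times the volume of the unit ball. Since $D\le n$, it follows that $\|\partial_v^k\omega\|_{L^1}\le k!\,100^n$ for $k\le n$.

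Rescale $\omega$ to the ball of radius $\theta/4$, and convolve it with the indicator of $\{\operatorname{dist}(\cdot,Y)\le\theta/4\}$. The result $\chi$ equals $1$ on $Y$ and is supported within $\theta/2$ of $Y$. By Cauchy's estimate for $\tilde f$ and the Leibniz rule, $h=\chi\tilde f\in C^n(\R^D)$ satisfies $|\partial_v^kh|\le k!\,e^{Cn}$ for $k\le n$. By polarization, the $k$-linear form $h^{(k)}$ obeys a bound of the same kind on complex unit vectors, at the cost of a factor $(2e)^k$.

Next, the Kergin interpolant \cite{kergin,mm} of $h$ is
\[
P(x)=\sum_{k=0}^{n-1}\int_{\Sigma_k}h^{(k)}\Big(\sum_{l=1}^{k+1}t_ly_l\Big)[x-y_1,\ldots,x-y_k]\,dt\,,
\]
where $\Sigma_k$ is the standard $k$-simplex with uniform measure of mass $1/k!$. It has degree less than $n$ and agrees with $h$, hence with $\tilde f$, on $Y$. The formula gives $|P|\le e^{Cn}$ on $\B(0,1)$. Consequently, on all of $\C^D$,
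\[
|P(x)|\le e^{Cn}\max(1,|x|)^n\le e^{Cn+n|x|^2/2}\,.
\]

Consider the Fock space of entire functions that are square integrable against $(2n/\pi)^De^{-2n|x|^2}$. Its reproducing kernel is $e^{2n\,x\cdot\bar y}$, and the squared norm of $P$ in it is at most $2^De^{2Cn}$. By the Cauchy--Schwarz inequality, for some $C_1=C_1(A,\theta)$,
\[
\Big|\sum_jc_jf(y_j)\Big|^2=\Big|\sum_jc_je^{-n|y_j|^2}P(y_j)\Big|^2\le e^{C_1n}\,G_n[c]\,.
\]
Applying this in each variable of $F$ gives $|F[c]|\le e^{C_1n}G_n[c]$. Finally,
\[
(4\pi\lambda)^{D/2}G_\lambda[c]=\int_{\R^D}\Big|\sum_jc_je^{\mathrm i\xi\cdot y_j}\Big|^2e^{-|\xi|^2/4\lambda}\,d\xi
\]
is nondecreasing in $\lambda$. So $G_n[c]\le(\lambda/n)^{n/2}G_\lambda[c]$ for $\lambda\ge n$. \qed

\subsection{Proof of Proposition \ref{prop:pd}}

Let $c\ne0$ and $\lambda\ge500n/r^2$, and put $\mathcal I=\int_\Z|\sum_jc_j\phi_z(y_j)|^2dz$. Proposition \ref{prop:fact} gives $K[c]\ge\frac14e^{-2\epsilon\Lambda}\mathcal I-|\mathcal R[c]|$. It also applies with $E=0$, for which the normalizer is at most $1$. If $\mathcal R_0$ is the remainder in that case, then $\mathcal I\ge G_\lambda[c]-|\mathcal R_0[c]|$. Bounding both remainders by Lemma \ref{lem:turan}, we get
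\[
K[c]\ge\tfrac14e^{-2\epsilon\Lambda}\,G_\lambda[c]\Big(1-16\exp\Big[-n\Big(8\epsilon r^2\frac\lambda n-C_1-\frac12\log\frac\lambda n\Big)\Big]\Big)\,.
\]
The last factor is positive once $\lambda/n$ exceeds a constant depending only on $A$ and $\tau$. Since the points are distinct, $G_\lambda[c]>0$. \qed

\subsection{Proof of Lemma \ref{lem:red}}

Put $y_j=\iota(x_j)$. These points are distinct by Assumption \ref{asp:M}(2), and their diameter is at most $2A_0$. Identify with $\R^D$ an affine subspace that contains them and has dimension $1\le D\le n$.

Fix $j$, let $F_j=\iota\circ\sigma_{x_j}$, and define
\[
\Phi(u,y)=dF_j(u)^\top\big(F_j(u)-y\big)\in\C^d\,,
\]
with the bilinear transpose. Then $\Phi(0,y_j)=0$ and $\partial_u\Phi(0,y_j)=I$. By Cauchy's estimates, $\Phi$ and its first two derivatives are bounded for $|u|\le\tau_0/4$ and $|y-y_j|\le1$, in terms of $A_0$ and $\tau_0$ only. Apply the contraction principle to $u\mapsto u-\Phi(u,y)$. It yields $t_1<\tau_0$ and $\tau\le t_1/(4A_0)$, depending only on $A_0$ and $\tau_0$, such that for $y\in\B(y_j,\tau)$ the equation $\Phi(u,y)=0$ has exactly one solution $u_j(y)$ with $|u|\le t_1$. This solution is holomorphic in $y$, and $u_j(y_j)=0$.

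Let $y\in\B(y_j,\tau)$ be real. Any $x\in\M$ with $|\iota(x)-y|\le|y_j-y|$ satisfies $|\iota(x)-y_j|<2\tau$, so $x=\sigma_{x_j}(u)$ with $|u|<t_1/2$. Hence $|\iota(x)-y|$ attains its minimum over $\M$, and every minimizer solves $\Phi(u,y)=0$. The minimizer $\pi(y)=\sigma_{x_j}(u_j(y))$ is therefore unique. In particular, it does not depend on $j$.

For real $y,y'\in Y_\tau$, define
\[
E(y,y')=d_g(\pi(y),\pi(y'))^2-|\iota(\pi(y))-\iota(\pi(y'))|^2\,.
\]
This is nonnegative because $\iota$ preserves the length of curves. By Assumption \ref{asp:M}(1) and (3), $E$ extends holomorphically to each $\B(y_i,\tau)\times\B(y_j,\tau)$, with
\[
|E|\le A_0\big(1+d_g(x_i,x_j)^2\big)+4A_0^2\le A_0(1+4A_0^2+E_{ij})+4A_0^2\,.
\]
A nonempty intersection of two such products is convex and invariant under conjugation, so it contains an open set of real points. The extensions therefore agree. Finally, both $d_g(\sigma_{x_j}(u),\sigma_{x_j}(v))^2$ and $|F_j(u)-F_j(v)|^2$ equal $|u-v|^2+O(|u|^3+|v|^3)$ for real $u,v$. So $E$ vanishes to third order at $(y_j,y_j)$. \qed

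\subsection{Proof of Theorem \ref{thm:suff}}

By Lemma \ref{lem:red} and Proposition \ref{prop:pd}, it suffices to verify Assumption \ref{asp:M}, with universal constants in part (1).

\emph{Part (1).} Equip the symmetric matrices with the Frobenius norm, and take $\sigma_P(u)=P^{1/2}(I+u)P^{1/2}$ and $\tau_0=1/4$. Define $\iota:\mathcal P_N\to L^2(\R^N)$ by
\[
\iota(P)(\xi)=\sqrt8\,\pi^{-N/4}(\det P)^{1/4}e^{-\xi^\top P\xi/2}\,.
\]
This is the Gaussian feature map of the S-divergence kernel \cite{sra}. If $e^{\ell_1},\ldots,e^{\ell_N}$ are the eigenvalues of $P^{-1}Q$, then $d_g(P,Q)^2=\sum_k\ell_k^2$, and a Gaussian integral gives
\[
|\iota(P)-\iota(Q)|^2=16\Big(1-\prod_k\cosh(\ell_k/2)^{-1/2}\Big)\,.
\]
The right side is $d_g^2+O(d_g^4)$, so $\iota$ is an isometric immersion. Since $\prod_k\cosh(\ell_k/2)\ge1+d_g^2/8$, the right side is also at least $\frac12\min(1,d_g^2)$. If $d_g(P,Q)\le1$, then $Q=\sigma_P(u)$ with $|u|^2=\sum_k(e^{\ell_k}-1)^2\le4d_g^2$. This proves condition (2).

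For condition (1), a unitary change of variables reduces to $P=I$. Let $u=u_1+\mathrm iu_2$ with $|u|<1/2$, and set $W=(I+u_1)^{-1/2}u_2(I+u_1)^{-1/2}$, so that $\|W\|_F\le1$. The formula for $\iota(I+u)$ is holomorphic in $u$, and
\[
|\iota(I+u)|^2=8\,\frac{|\det(I+u)|^{1/2}}{\det(I+u_1)^{1/2}}=8\,|\det(I+\mathrm iW)|^{1/2}\le8e^{1/4}\,.
\]

For condition (3), let $u,v$ be complex symmetric with $|u|,|v|<1/2$, and put $X=\sigma_P(u)$ and $X'=\sigma_Q(v)$. Each eigenvalue $\nu_k$ of $X^{-1}X'$ has the form $w^*X'w/w^*Xw$. The numerator and denominator have arguments in $(-\pi/6,\pi/6)$. Hence
\[
\rho(u,v)=\operatorname{tr}\log^2(X^{-1}X')
\]
is a holomorphic extension of $d_g^2$, and $\re\rho\le\sum_k\log^2|\nu_k|$.

For an invertible matrix $M$, let $\mathcal L(M)$ be the Euclidean norm of the vector of logarithms of its singular values. We use three classical facts \cite{bhatia}. By Weyl's majorization, $\mathcal L(M)$ dominates the same quantity formed from the moduli of the eigenvalues. By Horn's majorization, $\mathcal L(MM')\le\mathcal L(M)+\mathcal L(M')$. By Mirsky's inequality, $\mathcal L((I+u)^{\pm1})\le2|u|\le1$.

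The matrix $X^{-1}X'$ is similar to $(I+u)^{-1}M(I+v)M^\top$, where $M=P^{-1/2}Q^{1/2}$ has $\mathcal L(M)=d_g(P,Q)/2$. Thus $\re\rho\le(d_g(P,Q)+2)^2$. The Borel--Carath\'eodory inequality on complex lines now gives
\[
|\rho(u,v)-d_g(P,Q)^2|\le8\big(d_g(P,Q)+1\big)\qquad\text{for }|u|,|v|<1/4\,,
\]
which proves condition (3).

\emph{Part (2).} Every real analytic Riemannian manifold has a real analytic isometric embedding $\iota$ into a Euclidean space; see \cite{nash} for the compact case and \cite[Section 3.1.7]{gromov} in general. Take normal coordinates for the charts $\sigma_o$. The function $d_g^2$ is analytic on the open set of pairs that are not cut points of each other, and this set contains $S\times S$. Conditions (1) and (3) then follow from the compactness of the orthonormal frame bundle over $S$. Since $\iota$ is an embedding and $S$ is compact, there is $c>0$ with $|\iota(x)-\iota(o)|\ge c\min(1,d_g(x,o))$ for all $o\in S$ and $x\in\M$. This gives condition (2). \qed

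\subsection{Proof of Theorem \ref{thm:nec}}

We test positivity on Taylor coefficients, as in Calabi's criterion \cite{calabi}, and then study a ratio of Jacobi fields at complex times, as in \cite{ls}. Multiply the metric by $2\lambda$, so that the kernel becomes $e^{-d_g^2/2}$ and curvatures are divided by $2\lambda$. We use the notation of Appendix \ref{sec:geo}, and we set $m=n-2\ge3$ and $L=\sqrt m/100$.

\emph{Step 1: coefficient bounds.} The kernel $k=e^\psi$ differs from $e^{-d_g^2/2}$ by a positive factor in each variable, so it is $n$-positive near $0$. Let $k_{ij}(u,v)$ be the part of its Taylor series of degree $i$ in $u$ and $j$ in $v$. By Lemma \ref{lem:jac}(1), $k_{ii}(u,u)=1/i!$ for unit $u$.

For unit $u,v$, apply the Cauchy--Schwarz inequality to the $i$-th finite difference on $\{0,hu,\ldots,ihu\}$ and the $j$-th finite difference on $\{0,hv,\ldots,jhv\}$. They involve at most $i+j+1$ points. Letting $h\to0$ gives
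\begin{equation}\label{eq:kij}
|k_{ij}(u,v)|\le(i!\,j!)^{-1/2}\qquad\text{if }i+j+1\le n\,.
\end{equation}
Let $\sum_{j\ge1}B_jt^j$ be the Taylor series of $B$. By Lemma \ref{lem:jac}(1) and (2), $a^\top B_{j-1}a=2k_{2j}(a,e)$ for unit $a\in e^\perp$. Hence, in operator norm,
\begin{equation}\label{eq:Bj}
\|B_{j-1}\|\le\sqrt{2/j!}\qquad\text{for }2\le j<m\,.
\end{equation}

Put $W(s,t)=e^{st}U(s,t)^{-1}$. By Lemma \ref{lem:jac}(1) and (3), for unit $a,b\in e^\perp$ the coefficient of $s^it^j$ in $a^\top Wb$ is
\[
\partial_\alpha\partial_\beta\,k_{i+1,j+1}(e\cos\alpha+a\sin\alpha,\ e\cos\beta+b\sin\beta)\big|_{\alpha=\beta=0}\,.
\]
The function being differentiated is a trigonometric polynomial of degrees at most $i+1$ and $j+1$. By \eqref{eq:kij} and Bernstein's inequality, the coefficient has modulus at most $\sqrt{(i+1)(j+1)/(i!\,j!)}$ when $i+j<m$.

\emph{Step 2: invertibility at complex times.} Let $\hat U$ and $\hat W$ be the Taylor polynomials of $U$ and $W$ of total degree less than $m$. Then
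\[
\hat U(s,t)=I+st\,\frac{\hat B(s)-\hat B(t)}{s-t},\qquad\hat B(s)=\sum_{j=1}^{m-2}B_js^j\,.
\]
Let $s,t\in\C$ with $|s|,|t|\le L$. By Step 1 and $(i+j)!\le2^{i+j}i!\,j!$, the degree $l$ parts of $\hat U$, $\hat W$ and $e^{st}$ all have norm at most $(6L)^l/\sqrt{l!}$.

Since $WU=e^{st}I$ near the origin, $\hat W\hat U-e^{st}I$ has no terms of degree less than $m$. For $l\ge m$, its degree $l$ part has norm at most
\[
\frac{(l+2)\,2^{l/2}(6L)^l}{\sqrt{l!}}\le\frac{(17L)^l}{\sqrt{l!}}\le0.29^{\,l}\,.
\]
Therefore $\|\hat W\hat U-e^{st}I\|\le2\cdot0.29^m<e^{-L^2}\le|e^{st}|$. It follows that $\hat U(s,t)$ is invertible whenever $|s|,|t|\le L$.

\emph{Step 3: the curvature bound.} The matrix $\hat U(s,\bar s)$ is real symmetric, invertible for $|s|\le L$, and equal to $I$ at $s=0$. So it is positive definite. Put $Q=B_1+L^{-2}I$. Taking $s=Le^{\mathrm i\vartheta}$ and multiplying by $L^{-1}\sin\vartheta$, we get
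\[
QL\sin\vartheta+\sum_{j=2}^{m-2}B_jL^j\sin j\vartheta\succeq0\qquad\text{for }0\le\vartheta\le\pi\,.
\]
As in Rogosinski's argument for typically real functions \cite{rog}, integrate against the nonnegative functions $\sin\vartheta$ and $j\sin\vartheta\pm\sin j\vartheta$. This yields
\[
Q\succeq0,\qquad\pm B_jL^{j-1}\preceq jQ\quad(2\le j\le m-2)\,.
\]
For real $|s|\le L$, the matrix $\hat U(s,-s)=I-\sum_{j\text{ odd},\,j\le m-2}B_js^{j+1}$ is positive definite for the same reason. At $s=L/4$ this gives
\[
0\preceq\frac{17}{16}I-\frac{L^2}{16}\Big(1-\sum_{j=3,5,\ldots}j\,4^{1-j}\Big)Q\preceq\frac{17}{16}I-\frac{L^2}{32}Q\,.
\]
Hence $0\preceq Q\preceq34L^{-2}I$, and
\begin{equation}\label{eq:final}
\|B_j\|\le34\,j\,L^{-j-1}\qquad\text{for }1\le j\le n-4\,.
\end{equation}
By scaling, \eqref{eq:final} holds in the original metric with $L=\frac1{100}\sqrt{(n-2)/(2\lambda)}$. Since $R(0)=3B_1$, we conclude that $\|R(0)\|\le102L^{-2}\le10^7\lambda/n$. The direction $e$ was arbitrary. \qed

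\subsection{Proof of Corollary \ref{cor:sym}}

The second claim follows from Theorem \ref{thm:nec} and homogeneity. We prove the first for all $n\geq 1$. The space $\M$ is a product of a Euclidean space and irreducible symmetric spaces of noncompact type \cite{helgason}, and $K_\lambda$ is the product of their kernels. By the Schur product theorem, we may assume that $\M$ is irreducible of noncompact type.

Realize $\M$ as the orbit $\{hh^\top\}$ of a semisimple matrix group closed under transposition. This orbit is a totally geodesic convex subset of some $\mathcal P_N$ \cite[Chapter II.10]{bh}. By irreducibility, the induced metric is $g'=(\kappa/\kappa')g$, where $\kappa'$ is the largest absolute sectional curvature of $g'$. Theorem \ref{thm:suff}(1) gives $n$-positivity for $\lambda\ge Cn\kappa/\kappa'$.

It remains to bound $\kappa'$ from below. Cartan's classification \cite{helgason} consists of finitely many exceptional spaces and finitely many classical families. For a classical family, use the defining representation, regarded as a real one. Every member then contains the smallest non-flat member of its family as a totally geodesic diagonal block, with the same induced metric. So $\kappa'$ is at least the minimum of finitely many positive numbers. \qed

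\subsection{Proof of Corollary \ref{cor:an}}

Letting $n\to\infty$ in \eqref{eq:final}, we find $L_0>0$ such that $\|B_j\|\le34jL_0^{-j-1}$ for all $j$, all $o\in O$ and all unit $e$. Put $\tilde J(s)=J(s)/s$. In normal coordinates, the metric at $se$ is $1\oplus\Gamma(s)$ on $\R e\oplus e^\perp$, where $\Gamma=\tilde J^\top\tilde J$. Lemma \ref{lem:jac}(3) with $t=s$, the symmetry of $J^\top J'$, and the Jacobi equation give in turn
\[
\Gamma=(I+s^2B')^{-1},\qquad\tilde J'=\tfrac12\tilde J\,\Gamma^{-1}\Gamma',\qquad R=-\big(\tilde J''+2\tilde J'/s\big)\tilde J^{-1}\,.
\]
So the Taylor series of $\Gamma$, $\tilde J$ and $R$ at $0$ converge, with radius and bounds depending only on $L_0$.

Applying this at every point of a geodesic in $O$ gives $\|R^{(k)}\|\le C_2^{k+1}k!$ along it, with $C_2=C_2(L_0)$. Thus $R$ is real analytic, and hence so are $J$ and $\Gamma$. It follows that near $o$ the metric in normal coordinates equals the sum of its homogeneous Taylor polynomials, and that these grow at most geometrically on the real unit sphere. By polarization, the series converges on a complex ball. \qed

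\subsection{Proof of Proposition \ref{prop:cut}}

We use the familiar principle that a positive definite kernel cannot be rougher off the diagonal than on it. Points joined to $y$ by two distinct minimizing geodesics are dense in the cut locus of $y$ \cite{bishop}. Take such a point $x$, and let $w_1\ne w_2$ be the unit initial velocities at $x$ of the two geodesics. Put $x_\pm=\exp_x(\pm hv)$ with $v=(w_1-w_2)/|w_1-w_2|$. The first variation formula gives
\[
d_g(x_\pm,y)\le d_g(x,y)-\tfrac h2|w_1-w_2|+O(h^2)\,.
\]
Hence $K_\lambda(x_+,y)+K_\lambda(x_-,y)-2K_\lambda(x,y)\ge c'h$ for some $c'>0$ and all small $h>0$. If the Gram matrix of $x_+,x_-,x,y$ were positive semidefinite, the Cauchy--Schwarz inequality would bound the square of the left side by
\[
6-8e^{-\lambda h^2}+2e^{-4\lambda h^2}=O(h^4)\,.
\]
This fails for small $h$. \qed

\end{document}
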